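\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\tr}[2]{\xrightarrow{#1}_{#2}}
\newcommand{\own}{\mathrm{own}}
\newcommand{\uco}[1]{\mathrel{\mathbf{uco}_{#1}}}
\newcommand{\safe}[1]{\rightsquigarrow_{#1}}
\newcommand{\Sym}{\mathrm{Sym}_3}
\newcommand{\act}[1]{\mathit{#1}}
\newcommand{\cF}{\mathcal{F}}

\title{Decomposing Modal Input/Output Interfaces\\ into Receptive Components up to Bisimilarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the equation $S\approx C_1\parallel\dots\parallel C_n$ with any number of unknowns. Here $S$ is a finite, nondeterministic Modal Interface Automaton with Input Refusals (IR-MIA), $\parallel$ is multicast composition without hiding, and $\approx$ is the weak bisimilarity obtained by making modal refinement symmetric. Components must be receptive, that is, always accept the inputs that they share with other components. First, we derive from $S$ one unit specification of polynomial size per component, such that a network is bisimilar to $S$ if and only if each component meets its unit specification. Hence the components of different correct networks are interchangeable, and a network of finite components can be checked against an explicitly given $S$ in polynomial time, without state explosion. Second, the existence of a decomposition is decidable in exponential time in every architecture, and components of exponential size suffice. Finally, the problem is EXPTIME-complete, and exponential size is necessary, already for one fixed architecture with two components.
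\end{abstract}

\section{Introduction}\label{sec:intro}

Component-based approaches to conformance aim to replace the examination of an integrated system by separate examinations of its parts. For input/output conformance (\textbf{ioco})~\cite{Tretmans}, Luthmann, Mennicke and Lochau~\cite{LML} pursue this aim with \emph{Modal Interface Automata with Input Refusals} (IR-MIA), which distinguish mandatory from optional behaviors and unspecified from forbidden inputs. Their compositionality theorem applies to a specification that is already written as a parallel composition. As they observe, one therefore needs a way of bringing a specification into that form, and they propose a quotient operator for the purpose. Quotients and related techniques leave three gaps.
\begin{itemize}
\item A quotient solves for one component when all the others are known. The quotient of~\cite{LML} moreover needs a deterministic divisor and excludes internal steps. It does not tell whether a specification can be split at all.
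\item With all components unknown, synthesis up to bisimilarity was solved for deterministic components~\cite{CMT}, and the distribution of modal specifications was studied in the deterministic case~\cite{Sibay}. Nondeterminism, however, is a main means of underspecification in \textbf{ioco} and in modal interfaces. Neighboring synthesis problems are undecidable for most architectures~\cite{PR,SF}.
\item The obligation that a quotient puts on a component depends on the other components. Computing it involves their product, which compositional reasoning is meant to avoid.
\end{itemize}

We close these gaps for decomposition up to \emph{modal bisimilarity} $\approx$, the symmetric form of IR-MIA refinement. We assume that communication remains visible, as it does in multicast composition, and that components are \emph{receptive}: like I/O automata~\cite{LT}, they always accept the inputs that they share with other components. Specification and components may have nondeterministic choices, internal steps and optional transitions, and a component may refuse its private inputs or leave them unspecified. The communication topology is arbitrary. Under these assumptions we prove the following for every finite specification~$S$.
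\begin{itemize}
\item \emph{Unit checks are sound and complete.} There are unit specifications of polynomial size, depending only on $S$ and the alphabets, such that $C_1\parallel\dots\parallel C_n\approx S$ holds exactly if each $C_i$ meets the $i$-th of them (Theorem~\ref{thm:local}). Thus components taken from different correct networks always form a correct network.
\item \emph{There is no state explosion.} For finite components, $C_1\parallel\dots\parallel C_n\approx S$ is decidable in time polynomial in the sum of the sizes of $S,C_1,\dots,C_n$ (Theorem~\ref{thm:ptime}).
\item \emph{Decomposability is decidable in every architecture.} It is EXPTIME-complete. Components of exponential size can be constructed, and this size is sometimes necessary (Theorems~\ref{thm:synth} and~\ref{thm:hard}). The construction also works when some of the components are prescribed.
\end{itemize}
To the best of our knowledge, these results are new already for strong bisimilarity of ordinary nondeterministic I/O automata. They rest on one observation: the usual partition refinement on $S$ can be scheduled so that each split is the responsibility of a single component. They concern an equivalence of models, and Sect.~\ref{sec:case} shows that Theorem~\ref{thm:local} has no counterpart for one-sided conformance.

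Sect.~\ref{sec:prelim} recalls IR-MIA and fixes the problem. Sect.~\ref{sec:unit} introduces unit conformance. The main results are stated in Sects.~\ref{sec:comp} and~\ref{sec:decomp} and illustrated in Sect.~\ref{sec:case}. Sect.~\ref{sec:related} discusses related work, and Sect.~\ref{sec:concl} concludes. Complete proofs are given in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[IR-MIA~\cite{LML}]
An \emph{IR-MIA} $P$ has disjoint finite sets of inputs and outputs, a set $P^\circ$ of \emph{proper states} containing an initial state, and an additional \emph{failure state} $\Phi$ without outgoing transitions. It has must- and may-transitions ${\to_\Box}\subseteq{\to_\Diamond}$, labeled with inputs, outputs or the internal action $\tau$. If $p\tr{a}{\Diamond}\Phi$, then $a$ is an input, $p\tr{a}{\Box}\Phi$, and $p$ has no other $a$-transition. In this case $p$ \emph{refuses} $a$.
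\end{definition}

We let $\gamma$ range over $\{\Diamond,\Box\}$ and write $\Rightarrow_\gamma$ for the reflexive and transitive closure of $\tr{\tau}{\gamma}$. Cycles of internal steps are permitted. Components may be infinite unless they are the input of an algorithm.

\begin{definition}[Architecture, Component]
An \emph{architecture} is a list $(I_i,O_i)_{1\le i\le n}$ of input and output alphabets with pairwise disjoint sets $O_i$. We put $A_i=I_i\cup O_i$, $A=\bigcup_i A_i$, $O=\bigcup_i O_i$ and $I=A\setminus O$. An input $a\in I_i$ is \emph{shared} if $a\in A_j$ for some $j\ne i$, and \emph{private} otherwise. An \emph{$i$-component} is an IR-MIA over $(I_i,O_i)$ that is \emph{receptive}: for each shared input $a\in I_i$, every proper state has a must-transition labeled $a$ to a proper state.
\end{definition}

Receptive components produce no illegal states, so nothing has to be pruned, and multicast composition takes the following form.

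\begin{definition}[Network]
Let $C_i$ be an $i$-component for each $i$. The \emph{network} $C_1\parallel\dots\parallel C_n$ is the IR-MIA over $(I,O)$ with proper states $\vec x\in\prod_i C_i^\circ$, started in the tuple of initial states, where
\begin{itemize}
\item $\vec x\tr{a}{\gamma}\vec y$ for $a\in A$ iff $x_i\tr{a}{\gamma}y_i$ whenever $a\in A_i$, and $x_i=y_i$ otherwise,
\item $\vec x\tr{\tau}{\gamma}\vec y$ iff $x_i\tr{\tau}{\gamma}y_i$ for some $i$ and $x_j=y_j$ for all $j\ne i$, and
\item $\vec x$ refuses $a$ iff some $x_i$ refuses $a$.
\end{itemize}
\end{definition}

Throughout, $S$ is a finite IR-MIA over $(I,O)$ with initial state $s_0$ and $m$ proper states.

It is convenient to treat all observations alike. The \emph{labels} $\ell$ are the pairs $(\alpha,\gamma)$ with $\alpha\in A\cup\{\tau\}$ and the symbols $\varphi_a$ with $a\in I$. Each label has an \emph{owner} in $\{1,\dots,n\}$. For $a\in O_i$ we let $\own(a)=i$. For $a\in I$ we fix some $i$ with $a\in I_i$ as $\own(a)$, and we let $\own(\tau)=1$. Finally, $\own(\alpha,\gamma)=\own(\alpha)$ and $\own(\varphi_a)=\own(a)$.

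Let $p$ be a proper state of a component or of an IR-MIA over $(I,O)$. For $\ell=(\alpha,\gamma)$, the set $\ell(p)$ consists of the proper states $p'$ with
\[
\begin{array}{ll}
p\Rightarrow_\gamma p' & \text{if $\alpha=\tau$ or $\alpha$ is not in the automaton's alphabet,}\\
p\tr{\alpha}{\gamma}\Rightarrow_\gamma p' & \text{if $\alpha$ is in its alphabet and $\alpha\in I$,}\\
p\Rightarrow_\gamma\tr{\alpha}{\gamma}\Rightarrow_\gamma p' & \text{if $\alpha$ is in its alphabet and $\alpha\in O$.}
\end{array}
\]
The last two cases refer to the global sets $I$ and $O$, also for components. For $\ell=\varphi_a$, we let $\ell(p)=\{p\}$ if $p$ refuses $a$ or if $p$ belongs to an $i$-component with $i\neq\own(a)$. Otherwise $\ell(p)=\emptyset$.

\begin{definition}[Modal Bisimilarity]\label{def:bisim}
A relation $\mathcal B$ between the proper states of two IR-MIA over $(I,O)$ is a \emph{modal bisimulation} if for all $(p,q)\in\mathcal B$
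\begin{enumerate}
\item $p$ and $q$ refuse the same inputs,
\item $p\tr{\alpha}{\gamma}p'\ne\Phi$ implies $(p',q')\in\mathcal B$ for some $q'\in(\alpha,\gamma)(q)$, and
\item $q\tr{\alpha}{\gamma}q'\ne\Phi$ implies $(p',q')\in\mathcal B$ for some $p'\in(\alpha,\gamma)(p)$.
\end{enumerate}
We write $p\approx q$ if some modal bisimulation contains $(p,q)$, and compare automata by their initial states. A \emph{decomposition} of $S$ is a network $C_1\parallel\dots\parallel C_n\approx S$.
\end{definition}

A modal bisimulation, extended by $(\Phi,\Phi)$, is an IR-MIA refinement relation~\cite{LML} in both directions. In the absence of optional transitions and refusals, $\approx$ is strong bisimilarity if there are no internal steps, and ordinary weak bisimilarity if $I=\emptyset$.

\begin{lemma}\label{lem:steps}
\begin{enumerate}
\item $\mathcal B$ is a modal bisimulation iff, for all $(p,q)\in\mathcal B$ and all $\ell$, each state in $\ell(p)$ is related to a state in $\ell(q)$ and vice versa. In particular, $\approx$ is an equivalence.
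\item In a network, $\ell(\vec x)=\prod_j\ell(x_j)$, and $\ell(x_j)\ne\emptyset$ for all $j\ne\own(\ell)$.
\end{enumerate}
\end{lemma}

\section{Unit Conformance}\label{sec:unit}

If an output is wrongly enabled or disabled, its owner is to blame. The difficulty lies in the branching structure. On a shared action, several components may resolve nondeterministic choices at once, whereas $S$ only shows the set of joint outcomes. We first determine, from $S$ alone, which component has to account for which difference between these outcomes.

\begin{definition}[Responsibility Tree]\label{def:tree}
We build a binary tree whose nodes $v$ carry blocks $B_v\subseteq S^\circ$, starting from a root with block $S^\circ$. Given a leaf $v$, a label $\ell$ and any existing node $w$, let
\[
B^+=\{s\in B_v\mid \ell(s)\cap B_w\ne\emptyset\},\qquad B^-=B_v\setminus B^+ .
\]
The leaf $v$ may be \emph{split by the test $(\ell,w)$} if both sets are nonempty and one of the following holds.
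\begin{enumerate}
\item[(T1)] $w$ is the root. In this case $\own(v)=\own(\ell)$.
\item[(T2)] $w$ has a parent $u$, and $\ell(s)\cap B_u\ne\emptyset$ for all $s\in B_v$. In this case $\own(v)=\own(u)$.
\end{enumerate}
The split gives $v$ two children $v^+,v^-$ with blocks $B^+,B^-$. A \emph{responsibility tree} of $S$ is obtained by splitting until no split is possible.
\end{definition}

In (T2) the owner is inherited from $u$ and need not be the owner of $\ell$. All states in $B_v$ can reach $B_u$, so they differ only in how they can continue at $u$, and this is decided by $\own(u)$.

\begin{lemma}\label{lem:tree}
A responsibility tree has fewer than $2m$ nodes and can be computed in polynomial time. The blocks of its leaves are the $\approx$-classes of $S^\circ$.
\end{lemma}

We fix such a tree. A component can evaluate the tests at its own nodes without knowing its partners. For an $i$-component $C_i$, we define sets $K_i(v)\subseteq C_i^\circ$ in the order in which the nodes were created. The root receives $C_i^\circ$. If $v$ is split by $(\ell,w)$ and $\own(v)\ne i$, then $K_i(v^+)=K_i(v^-)=K_i(v)$. If $\own(v)=i$, then
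\[
K_i(v^+)=\{x\in K_i(v)\mid \ell(x)\cap K_i(w)\ne\emptyset\},\qquad K_i(v^-)=K_i(v)\setminus K_i(v^+).
\]

\begin{lemma}[Locality]\label{lem:locality}
Let $\vec x$ be a state of a network with $\vec x\approx s\in S^\circ$. For every node $v$, we have $s\in B_v$ iff $x_j\in K_j(v)$ for all $j$.
\end{lemma}

Hence a nondeterministic step of $S$ into a set $W$ can be read as a game. The components walk down the tree, each choosing the direction at its own nodes, and they must stay at nodes whose blocks meet $W$.

\begin{definition}[Winning Sets]\label{def:win}
Let $W,F\subseteq S^\circ$ with $W\ne\emptyset$. A node $v$ is \emph{live} if $B_v\cap W\ne\emptyset$. The set $F$ is \emph{$i$-winning at} a live node $v$ if
\begin{itemize}
\item $v$ is a leaf and $B_v\subseteq F$, or
\item $v$ is an inner node, $\own(v)=i$, and $F$ is $i$-winning at some live child of $v$, or
\item $v$ is an inner node, $\own(v)\ne i$, and $F$ is $i$-winning at all live children of $v$.
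\end{itemize}
We say that $F$ is \emph{$i$-winning for $W$} if it is $i$-winning at the root.
\end{definition}

\begin{lemma}\label{lem:meet}
If $F_i$ is $i$-winning for $W$ for each $i$, then $W\cap F_1\cap\dots\cap F_n\ne\emptyset$.
\end{lemma}

For a relation $R$, we write $R(x)=\{s\mid(x,s)\in R\}$.

\begin{definition}[Unit Conformance]\label{def:unit}
Let $C$ be an $i$-component. A relation $R\subseteq C^\circ\times S^\circ$ is a \emph{unit relation} if for all $(x,s)\in R$ and all labels $\ell$
\begin{enumerate}
\item[(U1)] if $\ell(s)=\emptyset$ and $\own(\ell)=i$, then $\ell(x)=\emptyset$,
\item[(U2)] for each $s'\in\ell(s)$ there is $x'\in\ell(x)$ with $(x',s')\in R$, and
\item[(U3)] if $\ell(s)\ne\emptyset$, then $R(x')$ is $i$-winning for $\ell(s)$ for each $x'\in\ell(x)$.
\end{enumerate}
We write $C\uco{i}S$ if some unit relation relates the initial states.
\end{definition}

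These conditions form a \emph{unit specification} of size $\mathcal O(|A|m^2)$ in Hennessy--Milner logic with greatest fixed points. Take a variable $X_s$ for each $s\in S^\circ$. Let $\mathrm{win}_i(W)$ be the positive Boolean formula given by Def.~\ref{def:win}, with $X_s$ in place of ``$s\in F$''. Then $C\uco{i}S$ says that the initial state of $C$ satisfies $X_{s_0}$ in the greatest solution of
\[
X_s=\bigwedge_{\substack{\ell(s)=\emptyset\\ \own(\ell)=i}}[\ell]\,\mathrm{false}\ \wedge
\bigwedge_{\ell(s)\ne\emptyset}\Big([\ell]\,\mathrm{win}_i(\ell(s))\wedge\bigwedge_{s'\in\ell(s)}\langle\ell\rangle X_{s'}\Big).
\]

\section{Compositionality}\label{sec:comp}

Our first main result states that unit conformance captures the correctness of the integrated system exactly. It does not assume that $S$ is decomposable.

\begin{theorem}[Exact Compositionality]\label{thm:local}
For every architecture, every finite IR-MIA $S$ over $(I,O)$ and all receptive components $C_1,\dots,C_n$,
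\[
C_1\parallel\dots\parallel C_n\approx S\quad\Longleftrightarrow\quad C_i\uco{i}S\ \text{ for all } i .
\]
\end{theorem}

The solutions of the equation thus form a Cartesian product of $n$ classes of components.

\begin{corollary}[Interchangeability]\label{cor:inter}
If each $C_i$ is the $i$-th component of some decomposition of $S$, then $C_1\parallel\dots\parallel C_n\approx S$. If $S$ has a decomposition, then $C\uco{i}S$ holds iff $C$ is the $i$-th component of some decomposition of $S$.
\end{corollary}

In particular, there are no pure integration faults: every incorrect network contains a component that is incorrect with every choice of partners. For decomposable $S$, the corollary also shows that unit conformance does not depend on the choice of the tree. Since each unit check involves one component only, the product never has to be built.

\begin{theorem}[Verification without State Explosion]\label{thm:ptime}
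Given an architecture, a finite IR-MIA $S$ and finite receptive components $C_1,\dots,C_n$, all presented explicitly, one can decide in polynomial time whether $C_1\parallel\dots\parallel C_n\approx S$. If the answer is negative, the algorithm returns an index $i$ such that $C_i$ is not the $i$-th component of any decomposition of $S$.
\end{theorem}

\section{Decompositionality}\label{sec:decomp}

Theorem~\ref{thm:local} separates one equation with $n$ unknowns into $n$ independent problems. We solve the $i$-th of them by a subset construction. A state $F\subseteq S^\circ$ is the set of specification states for which the component promises to play its part.

\begin{definition}[Canonical Component]\label{def:canon}
Fix $i$. For $F,F'\subseteq S^\circ$, we write $F\safe{\ell}F'$ if every $s\in F$ satisfies the following: if $\ell(s)=\emptyset$, then $\own(\ell)\ne i$, and otherwise $F'$ is $i$-winning for $\ell(s)$.

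For a family $\cF$ of subsets of $S^\circ$, the automaton $U_i(\cF)$ over $(I_i,O_i)$ has the proper states $\cF$. For $\alpha\in A_i\cup\{\tau\}$, it has the transitions
\[
F\tr{\alpha}{\Diamond}F'\ \text{ iff }\ F\safe{(\alpha,\Diamond)}F',\qquad
F\tr{\alpha}{\Box}F'\ \text{ iff }\ F\safe{(\alpha,\Diamond)}F'\text{ and }F\safe{(\alpha,\Box)}F'.
\]
A state $F$ refuses $a$ iff $a\in I_i$ is private, $F\ne\emptyset$, and all $s\in F$ refuse $a$. The family $\cF$ is \emph{$i$-closed} if every $F\in\cF$ satisfies, in $U_i(\cF)$:
\begin{enumerate}
\item[(C1)] for each shared input $a\in I_i$, there is $F'\in\cF$ with $F\tr{a}{\Box}F'$,
\item[(C2)] $F\safe{(\alpha,\gamma)}F$ for all $\alpha\in(A\setminus A_i)\cup\{\tau\}$ and both $\gamma$, and
\item[(C3)] for all $s\in F$, all $\ell$ and all $s'\in\ell(s)$, there is $F'\in\ell(F)$ with $s'\in F'$.
\end{enumerate}
These conditions persist when $\cF$ grows, so there is a largest $i$-closed family $\cF_i$. If a member of $\cF_i$ contains $s_0$, the \emph{canonical component} $U_i$ is \emph{defined}. It is $U_i(\cF_i)$ with any such member as initial state.
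\end{definition}

Condition (C1) is receptiveness. Condition (C2) says that the promise survives the moves that the component does not see, and (C3) that the component can support every move of $S$.

\begin{theorem}[Decomposition]\label{thm:synth}
In every architecture, a finite IR-MIA $S$ has a decomposition into receptive, possibly infinite components iff all canonical components are defined. In this case $U_1\parallel\dots\parallel U_n\approx S$, and each $U_i$ has at most $2^m$ proper states. Decision and construction take time $n\cdot 2^{\mathcal O(m)}\cdot|A|^{\mathcal O(1)}$.
\end{theorem}

If the $\tau$-transitions are omitted from Def.~\ref{def:canon}, the same proof yields the theorem for components without internal steps. We also obtain a solution of the unknown-component problem up to $\approx$, with several unknowns and with nondeterminism and internal steps in the known parts.

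\begin{corollary}[Unknown Components]\label{cor:unknown}
Let receptive components $C_j$ be given for $j\in J\subseteq\{1,\dots,n\}$. They extend to a decomposition of $S$ iff all canonical components are defined and $C_j\uco{j}S$ for all $j\in J$. In this case the $U_i$ with $i\notin J$ complete them.
\end{corollary}

Thus one completion works for all given components that can be completed at all. The exponential costs cannot be avoided.

\begin{theorem}[Lower Bounds]\label{thm:hard}
There is a fixed architecture with two components and one-way communication for which the following hold, even for specifications without internal steps, optional transitions and refusals.
\begin{enumerate}
\item Deciding whether $S$ has a decomposition is EXPTIME-complete.
\item For each $k\ge1$ there is a decomposable $S$ with $2k+5$ proper states such that the first component of every decomposition has at least $2^k$ states.
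\end{enumerate}
\end{theorem}

In the reduction, the second component privately picks one of many observers, each of which inspects at most three variables of the first component at a time. The first component has to satisfy all observers at once. This forces it to play a game on exponentially many positions, although no single observer learns the position.

\section{Case Study}\label{sec:case}

Consider a vending machine with a cashier (component~1) and a brewer (component~2). The cashier has outputs $\act{order}$ and $\act{receipt}$. The brewer has inputs $\act{order}$ and $\act{service}$ and the output $\act{tea}$. The specification has the initial state $t$, a state $t'$, and states $s_{uv}$ for $u,v\in\{0,1\}$, with the must-transitions
\[
t\xrightarrow{\act{order}}s_{10},\quad t\xrightarrow{\act{order}}s_{11},\quad t'\xrightarrow{\act{order}}s_{11},\quad
s_{1v}\xrightarrow{\act{receipt}}s_{0v},\quad s_{u1}\xrightarrow{\act{tea}}s_{u0}
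\]
and an optional transition from $t$ to $t'$ labeled $\act{service}$. So an unserviced machine may fail to make tea.

Using (T1), we first separate $\{t,t'\}$ from the other states by $\act{order}$, and then split the other states by $\act{receipt}$. Both nodes belong to the cashier. The two resulting halves are split by $\act{tea}$ and belong to the brewer. Now both $t$ and $t'$ reach the block $\{s_{10},s_{11}\}$ by $\act{order}$, but only $t$ reaches its child $\{s_{10}\}$. By (T2), this difference is charged to the brewer, although $\act{order}$ is an output of the cashier. The specification is decomposable: the cashier issues an order and then a receipt, and the brewer makes the nondeterministic choice. A brewer that always makes tea violates (U2), so no cashier can compensate for it.

Suppose that we redirect the first transition to $s_{00}$, so that a receipt is printed only if tea is served. The cashier owns the node at which the paths to $s_{00}$ and $s_{11}$ part. A $2$-winning set for $\{s_{00},s_{11}\}$ must therefore contain both states. By (U3), the brewer's state after an order is related to both. Then (U2) demands the output $\act{tea}$ and (U1) forbids it, so the modified specification has no decomposition.

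Finally, three examples show why the assumptions are needed. In each, two correct networks can be mixed into an incorrect one. No kind of unit specification can then be sound and complete.
\begin{itemize}
\item \emph{Refusal of shared inputs.} Let two components share an input $a$, which each either always accepts or always refuses, and let $S$ refuse $a$. The pairs (refuse, accept) and (accept, refuse) are correct, but (accept, accept) is not.
\item \emph{Hiding.} Let the first component send one fixed signal, $b$ or $c$, and let the second answer only one fixed signal with an output $o$. If $b$ and $c$ are hidden, the two matching pairs are bisimilar, whereas a mismatched pair never produces $o$.
\item \emph{One-sided conformance.} Let $S$ have a single optional output transition $b$. Let the first component be silent or optionally send $b$, and let the second ignore $b$ or answer with $o$. The pairs (silent, answer) and (send, ignore) both refine $S$ and conform to it under the relation \textbf{modal-irioco} of~\cite{LML}. The pair (send, answer) does neither.
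\end{itemize}

\section{Related Work}\label{sec:related}

We discuss work on quotients, on distributed synthesis and on compositional verification, and then the origins of our techniques.

Concerning \emph{quotients and compositional testing}, van der Bijl et al.~\cite{Bijl} give conditions under which \textbf{ioco} is compositional. Noroozi et al.~\cite{Noroozi} give criteria for deriving a sound, or a sound and complete, specification of one component on a known platform, and Bene\v{s} et al.~\cite{BDHKN} develop complete operators for \textbf{ioco}, including a quotient. The quotient in~\cite{LML} adapts that of Bujtor et al.~\cite{Bujtor}. Larsen and Xinxin~\cite{LX} solve bisimulation equations with one unknown, and quotients by nondeterministic specifications are constructed in~\cite{BDFKL}. Several of these works cover hiding or one-sided conformance, which we do not. Their quotients depend on a given context, whereas our unit specifications do not.

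Concerning \emph{distributed synthesis}, the closest work is that of Castellani, Mukund and Thiagarajan~\cite{CMT}. They ask whether a transition system is bisimilar to a synchronized product, solve the problem for deterministic components, and leave the nondeterministic case open. Theorems~\ref{thm:synth} and~\ref{thm:hard} settle the input/output form of that question. We make no claim about their product, in which every participant may block an action. Sibay et al.~\cite{Sibay} distribute deterministic modal transition systems. Synthesis from temporal specifications is undecidable in general~\cite{PR}, and for branching-time logics it is undecidable for non-hierarchical architectures~\cite{SF}. In those problems any behavior satisfying the specification is acceptable, whereas ours prescribes the behavior. Li and Stutz~\cite{LiStutz} show that the realizability of synchronous global protocols is undecidable; their specifications are languages taken up to reordering of independent actions.

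Concerning \emph{compositional verification}, comparing networks with blocking synchronization is PSPACE-hard~\cite{Rabinovich} and indeed EXPTIME-hard~\cite{LS,SJ}. Theorem~\ref{thm:ptime} differs in having receptive components and one explicitly given side. Groote and Moller~\cite{GM} use unique decomposition to avoid state explosion for components that do not communicate. The closest precedent of Theorem~\ref{thm:local} is the circular assume-guarantee rule of Henzinger et al.~\cite{HQRT} for simulation between Moore machines, which also relies on the absence of blocking. That rule gives a sufficient condition and starts from a specification that is already a composition.

Concerning \emph{techniques}, responsibility trees are the splitting trees of partition refinement~\cite{KS,Cleaveland}, with a restricted order of splits and with owners added. Lemma~\ref{lem:locality} says that such a tree is a communication protocol whose transcript is the bisimulation class of the network. We took this view from the rectangle arguments of communication complexity, in particular from Kushilevitz's private protocols~\cite{Kushilevitz}. Our hardness proof turns the coloring reduction for the universal relation problem~\cite{HLY} into a game. It masks the colors by fresh permutations, as in the zero-knowledge proof of~\cite{GMW}.

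\section{Conclusion}\label{sec:concl}

For receptive components with visible communication, bisimilarity of a network with a finite modal interface is a conjunction of independent unit conditions. This yields polynomial-time verification and an exponential-time decomposition procedure for all architectures, with a matching lower bound. We leave open whether decomposability remains decidable for mutual modal refinement, which is coarser than $\approx$. A further task is to derive black-box test suites from the unit specifications, which would require a testing hypothesis strong enough to observe branching.

\begin{thebibliography}{99}\small
\bibitem{BDHKN} N. Bene\v{s}, P. Daca, T. A. Henzinger, J. K\v{r}et\'insk\'y, D. Ni\v{c}kovi\'c: \emph{Complete composition operators for IOCO-testing theory}. CBSE 2015.
\bibitem{BDFKL} N. Bene\v{s}, B. Delahaye, U. Fahrenberg, J. K\v{r}et\'insk\'y, A. Legay: \emph{Hennessy--Milner logic with greatest fixed points as a complete behavioural specification theory}. CONCUR 2013.
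\bibitem{Bijl} M. van der Bijl, A. Rensink, J. Tretmans: \emph{Compositional testing with ioco}. FATES 2003.
\bibitem{Bujtor} F. Bujtor, S. Fendrich, G. L\"uttgen, W. Vogler: \emph{Nondeterministic modal interfaces}. Theoretical Computer Science, 2016.
\bibitem{CMT} I. Castellani, M. Mukund, P. S. Thiagarajan: \emph{Synthesizing distributed transition systems from global specifications}. FSTTCS 1999.
\bibitem{CKS} A. K. Chandra, D. C. Kozen, L. J. Stockmeyer: \emph{Alternation}. Journal of the ACM 28(1), 1981.
\bibitem{Cleaveland} R. Cleaveland: \emph{On automatically explaining bisimulation inequivalence}. CAV 1990.
\bibitem{GJS} M. R. Garey, D. S. Johnson, L. Stockmeyer: \emph{Some simplified NP-complete graph problems}. Theoretical Computer Science 1(3), 1976.
\bibitem{GMW} O. Goldreich, S. Micali, A. Wigderson: \emph{Proofs that yield nothing but their validity, or all languages in NP have zero-knowledge proof systems}. Journal of the ACM 38(3), 1991.
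\bibitem{GM} J. F. Groote, F. Moller: \emph{Verification of parallel systems via decomposition}. CONCUR 1992.
\bibitem{HQRT} T. A. Henzinger, S. Qadeer, S. K. Rajamani, S. Tasiran: \emph{An assume-guarantee rule for checking simulation}. FMCAD 1998.
\bibitem{HLY} P. Honeyman, R. E. Ladner, M. Yannakakis: \emph{Testing the universal instance assumption}. Information Processing Letters 10(1), 1980.
\bibitem{KS} P. C. Kanellakis, S. A. Smolka: \emph{CCS expressions, finite state processes, and three problems of equivalence}. Information and Computation 86(1), 1990.
\bibitem{Kushilevitz} E. Kushilevitz: \emph{Privacy and communication complexity}. SIAM Journal on Discrete Mathematics 5(2), 1992.
\bibitem{LS} F. Laroussinie, Ph. Schnoebelen: \emph{The state explosion problem from trace to bisimulation equivalence}. FoSSaCS 2000.
\bibitem{LX} K. G. Larsen, L. Xinxin: \emph{Equation solving using modal transition systems}. LICS 1990.
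\bibitem{LiStutz} E. Li, F. Stutz: \emph{Global protocols under rendezvous synchrony: from realizability to type checking}. arXiv:2602.09197, 2026.
\bibitem{LML} L. Luthmann, S. Mennicke, M. Lochau: \emph{Compositionality, decompositionality and refinement in input/output conformance testing -- technical report}. arXiv:1606.09035, 2016.
\bibitem{LT} N. A. Lynch, M. R. Tuttle: \emph{Hierarchical correctness proofs for distributed algorithms}. PODC 1987.
\bibitem{Noroozi} N. Noroozi, M. R. Mousavi, T. A. C. Willemse: \emph{Decomposability in input output conformance testing}. MBT 2013, EPTCS 111.
\bibitem{PR} A. Pnueli, R. Rosner: \emph{Distributed reactive systems are hard to synthesize}. FOCS 1990.
\bibitem{Rabinovich} A. Rabinovich: \emph{Complexity of equivalence problems for concurrent systems of finite agents}. Information and Computation 139(2), 1997.
\bibitem{SJ} Z. Sawa, P. Jan\v{c}ar: \emph{Hardness of equivalence checking for composed finite-state systems}. Acta Informatica 46, 2009.
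\bibitem{SF} S. Schewe, B. Finkbeiner: \emph{Distributed synthesis for alternating-time logics}. ATVA 2007.
\bibitem{Sibay} G. E. Sibay, S. Uchitel, V. Braberman, J. Kramer: \emph{Distribution of modal transition systems}. FM 2012.
\bibitem{Tretmans} J. Tretmans: \emph{Test generation with inputs, outputs and repetitive quiescence}. Software -- Concepts and Tools 17(3), 1996.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:steps}}

\begin{proof}
(1) The stated condition implies Def.~\ref{def:bisim}, because $p\tr{\alpha}{\gamma}p'\ne\Phi$ gives $p'\in(\alpha,\gamma)(p)$, and $\varphi_a(p)\ne\emptyset$ iff $p$ refuses $a$. Conversely, let $\mathcal B$ be a modal bisimulation. The labels $\varphi_a$ are covered by its first clause. For $p'\in(\alpha,\gamma)(p)$, match the transitions of a witnessing path one at a time. The resulting path witnesses membership in $(\alpha,\gamma)(q)$: internal $\gamma$-steps may always be appended, and they are prepended only if $\alpha\notin I$. The other direction is symmetric. The stated condition holds for the identity and is preserved by converse and composition of relations, so $\approx$ is an equivalence.

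(2) Internal steps are local, so $\vec x\Rightarrow_\gamma\vec y$ iff $x_j\Rightarrow_\gamma y_j$ for all $j$. An $a$-transition moves the components with $a\in A_j$ independently and leaves the others unchanged. Composing these relations gives the product formula for $\ell=(\alpha,\gamma)$. Only private inputs can be refused, so $\vec x$ refuses $a$ iff $x_{\own(a)}$ does. This gives the formula for $\varphi_a$.

Now let $j\ne\own(\ell)$. If $\ell=(a,\gamma)$ with $a\in A_j$, then $a$ is a shared input of $C_j$, and $\ell(x_j)\ne\emptyset$ by receptiveness. In all other cases $x_j\in\ell(x_j)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tree}}

\begin{proof}
The leaf blocks always partition $S^\circ$ into nonempty sets. So there are at most $m-1$ splits, each found by trying all triples $(v,\ell,w)$. By induction on the splits and Lemma~\ref{lem:steps}(1), every block is a union of $\approx$-classes.

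Consider a leaf $v$ of the final tree and a label $\ell$. We claim that, for every node $w$, the predicate $\ell(s)\cap B_w\ne\emptyset$ is constant on $s\in B_v$. Otherwise take a counterexample $w$ of least depth. If $w$ is the root, (T1) permits a split. If $w$ has a parent $u$, the predicate for $u$ is constant on $B_v$. It is true somewhere on $B_v$ because $B_w\subseteq B_u$. Hence it is true everywhere on $B_v$, and (T2) permits a split. Both cases contradict the choice of the tree.

Applying the claim to the leaves $w$ shows, by Lemma~\ref{lem:steps}(1), that lying in the same leaf block is a modal bisimulation. So each leaf block is a single class.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:locality}}

\begin{proof}
We argue by induction on the order of creation of the nodes, for all pairs $\vec x\approx s$ simultaneously. The claim is trivial for the root. If it holds for a node $w$, then both parts of Lemma~\ref{lem:steps} give, for all $\vec x\approx s$ and all $\ell$,
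\begin{equation}\label{eq:reach}
\ell(s)\cap B_w\ne\emptyset
\iff \ell(\vec x)\cap\prod_jK_j(w)\ne\emptyset
\iff \ell(x_j)\cap K_j(w)\ne\emptyset\text{ for all }j .
\end{equation}

Let $v$ be split by $(\ell,w)$, let $i=\own(v)$, and assume the claim for all nodes that exist before this split. Let $\vec x\approx s$. If $s\notin B_v$, then $x_j\notin K_j(v)$ for some $j$, and both sides of the claim are false for both children. So let $s\in B_v$, and hence $x_j\in K_j(v)$ for all $j$.

We show that $\ell(x_j)\cap K_j(w)\ne\emptyset$ for every $j\ne i$. In case (T1), we have $K_j(w)=C_j^\circ$ and $j\ne\own(\ell)$, so Lemma~\ref{lem:steps}(2) applies. In case (T2), the parent $u$ of $w$ is owned by $i$, so $K_j(w)=K_j(u)$. Moreover $\ell(s)\cap B_u\ne\emptyset$, so \eqref{eq:reach} for $u$ applies.

Therefore \eqref{eq:reach} for $w$ reduces to the condition on $x_i$. That is, $s\in B_{v^+}$ iff $x_i\in K_i(v^+)$, and consequently $s\in B_{v^-}$ iff $x_i\in K_i(v^-)$. For $j\ne i$, the state $x_j$ lies in both $K_j(v^+)$ and $K_j(v^-)$. This proves the claim for both children.
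\end{proof}

\subsection{Proof of Lemma~\ref{lem:meet}}

\begin{proof}
Suppose that each $F_j$ is $j$-winning at a live inner node $v$, and let $i=\own(v)$. Then $F_i$ is $i$-winning at some live child, and every other $F_j$ is $j$-winning at that child too. Starting at the root, we thus reach a live leaf. Its block meets $W$ and is contained in every $F_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local} and Corollary~\ref{cor:inter}}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
($\Leftarrow$) Let $R_i$ witness $C_i\uco{i}S$, and let
\[
\mathcal B=\{(\vec x,s)\mid (x_i,s)\in R_i\text{ for all }i\}.
\]
This relation contains the pair of initial states. We verify the condition of Lemma~\ref{lem:steps}(1) for $(\vec x,s)\in\mathcal B$ and a label $\ell$.

If $s'\in\ell(s)$, then (U2) gives $y_i\in\ell(x_i)$ with $(y_i,s')\in R_i$ for each $i$. So $\vec y\in\ell(\vec x)$ and $(\vec y,s')\in\mathcal B$. Conversely, let $\vec y\in\ell(\vec x)$. Then $\ell(s)\ne\emptyset$ by (U1) for the owner of $\ell$. By (U3), each $R_i(y_i)$ is $i$-winning for $\ell(s)$. Lemma~\ref{lem:meet} gives $s'\in\ell(s)$ with $(\vec y,s')\in\mathcal B$.

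($\Rightarrow$) Fix $i$, and let $R=\{(x_i,s)\mid \vec x\approx s\}$, where $\vec x$ ranges over the proper states of the network. This relation relates the initial states. Let $\vec x\approx s$ and let $\ell$ be a label. If $\ell(s)=\emptyset$, then $\ell(\vec x)=\emptyset$, and by Lemma~\ref{lem:steps}(2) the empty factor is that of the owner. This is (U1). Condition (U2) follows by matching $s'$ in $\ell(\vec x)$ and taking the $i$-th coordinate.

For (U3), let $W=\ell(s)\ne\emptyset$ and $y\in\ell(x_i)$. We show, from the leaves upwards, that $R(y)$ is $i$-winning at every live node $v$ with $y\in K_i(v)$. The root is such a node, so this suffices.

Choose $t\in B_v\cap W$ and $\vec z\in\ell(\vec x)$ with $\vec z\approx t$. By Lemma~\ref{lem:locality}, $z_j\in K_j(v)$ for all $j$. Let $\vec z\,'$ be $\vec z$ with its $i$-th coordinate replaced by $y$. Since $\ell(\vec x)$ is a Cartesian product, $\vec z\,'\in\ell(\vec x)$. Hence $\vec z\,'\approx t'$ for some $t'\in W$. We still have $z'_j\in K_j(v)$ for all $j$, so $t'\in B_v$ by Lemma~\ref{lem:locality}. There are three cases.
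\begin{itemize}
\item If $v$ is a leaf, then $\vec z\,'$ is bisimilar to every state of $B_v$ by Lemma~\ref{lem:tree}. So $B_v\subseteq R(y)$.
\item If $v$ is an inner node owned by $i$, let $v'$ be the child with $t'\in B_{v'}$. It is live, and $y\in K_i(v')$ by Lemma~\ref{lem:locality}. By induction, $R(y)$ is $i$-winning at $v'$.
\item Otherwise $y\in K_i(v')$ for both children $v'$. By induction, $R(y)$ is $i$-winning at each live child.
\end{itemize}
In all cases $R(y)$ is $i$-winning at $v$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inter}]
By Theorem~\ref{thm:local}, the $i$-th component $C_i$ of any decomposition satisfies $C_i\uco{i}S$, and any $n$ components with this property form a decomposition. If $S$ has a decomposition and $C\uco{i}S$, we may therefore replace its $i$-th component by $C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ptime}}

\begin{proof}
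Compute the sets $\ell(p)$ in $S$ and in each $C_i$ by graph reachability, and compute a responsibility tree. For each $i$, start with $R=C_i^\circ\times S^\circ$ and repeatedly delete a pair that violates (U1), (U2) or (U3). Supersets of winning sets are winning, so the conditions are monotone in $R$. No pair of a unit relation is therefore ever deleted, and the process ends with the largest unit relation. There are at most $m\,|C_i^\circ|$ deletions, and whether a set is winning is decided by one pass over the tree. So $C_i\uco{i}S$ is decidable in polynomial time. By Theorem~\ref{thm:local}, the network is bisimilar to $S$ iff all $n$ checks succeed, and a component that fails its check occurs at that position in no decomposition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:synth} and Corollary~\ref{cor:unknown}}

\begin{proof}[Proof of Theorem~\ref{thm:synth}]
\emph{Necessity.} Let $C_1\parallel\dots\parallel C_n\approx S$ and fix $i$. By Theorem~\ref{thm:local}, there is a unit relation $R$ for $C_i$ that relates the initial states. The family $\cF=\{R(x)\mid x\in C_i^\circ\}$ has a member containing $s_0$, so it suffices to show that $\cF$ is $i$-closed. By (U1) and (U3),
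\begin{equation}\label{eq:safe}
x'\in\ell(x)\quad\text{implies}\quad R(x)\safe{\ell}R(x').
\end{equation}
Since must-transitions are may-transitions, $x\tr{\alpha}{\gamma}x'\ne\Phi$ therefore implies $R(x)\tr{\alpha}{\gamma}R(x')$ in $U_i(\cF)$. So (C1) follows from receptiveness of $C_i$. Condition (C2) follows from \eqref{eq:safe}, because $x\in(\alpha,\gamma)(x)$ for the actions $\alpha$ in question.

For (C3) with $\ell=(\alpha,\gamma)$, take the path given by (U2) and map it into $U_i(\cF)$ by $x\mapsto R(x)$. For $\ell=\varphi_a$ there is nothing to show unless $\own(a)=i$ and some $s\in R(x)$ refuses $a$. Then $x$ refuses $a$ by (U2), so $a$ is private. By (U1), all states of $R(x)$ refuse $a$. Hence $R(x)$ refuses $a$, as required.

\emph{Sufficiency.} Let all $U_i$ be defined. Suppose that $F$ refuses $a$ in $U_i$. Then $a\in I$, $\own(a)=i$, and $(a,\Diamond)(s)=\emptyset$ for some $s\in F$, so $F$ has no other $a$-transition. Thus $U_i$ is an IR-MIA, and it is receptive by (C1). We show that
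\[
\mathcal B=\{(\vec F,s)\mid s\in F_j\in\cF_j\text{ for all }j\},
\]
which contains the pair of initial states, satisfies Def.~\ref{def:bisim}. Let $(\vec F,s)\in\mathcal B$.

By (C3) and Lemma~\ref{lem:steps}(2), each $s'\in\ell(s)$ is related to a member of $\ell(\vec F)$. This matches the transitions and refusals of $s$. If $\vec F$ refuses $a$, then so does some $F_j$, and hence $s$.

Finally, let $\vec F\tr{\alpha}{\gamma}\vec F'\ne\Phi$ and $\ell=(\alpha,\gamma)$. For every $j$ we have $F_j\safe{\ell}F_j'$ with respect to the index $j$. This holds by definition if the $j$-th component moves, and by (C2) if it does not. Taking $j=\own(\ell)$ shows that $\ell(s)\ne\emptyset$. Hence each $F_j'$ is $j$-winning for $\ell(s)$, and Lemma~\ref{lem:meet} gives $s'\in\ell(s)$ with $(\vec F',s')\in\mathcal B$.

\emph{Complexity.} To compute $\cF_i$, start with all subsets of $S^\circ$ and repeatedly delete a set that violates (C1), (C2) or (C3) in the current automaton. By monotonicity, no member of an $i$-closed family is ever deleted. There are at most $2^m$ deletions, each found in time polynomial in $2^m$ and $|A|$.
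\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unknown}]
The conditions are necessary by Theorems~\ref{thm:local} and~\ref{thm:synth}. If they hold, the $U_i$ form a decomposition, so $U_i\uco{i}S$ for all $i$. Now apply Theorem~\ref{thm:local} to the $C_j$ with $j\in J$ and the $U_i$ with $i\notin J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

Let $[3]=\{1,2,3\}$, let $\Sym$ be its group of permutations, and let $\Delta=[3]\cup\Sym$. The architecture is
\[
I_1=\{a_0,a_1,\act{next},\act{ask}\},\qquad O_1=\{o_h\mid h\in\Delta\},\qquad I_2=\emptyset,\qquad O_2=I_1\cup\{e\}.
\]
All automata that we construct have only mandatory transitions, no internal steps and no refusals. A specification state $\langle h\rangle$, for $h\in\Delta$, has a single transition, labeled $o_h$, to a state $\act{stop}$ without transitions. In a network $C_1\parallel C_2$, we say that $x\in C_1^\circ$ \emph{fits} $s\in S^\circ$ if $(x,y)\approx s$ for some $y\in C_2^\circ$.

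\begin{lemma}\label{lem:fit}
Let $S$ have no internal steps, let $C_1,C_2$ be arbitrary components, and let $x$ fit $s$.
\begin{enumerate}
\item If $s$ has a transition labeled $a\in I_1$ and $x\tr{a}{\Diamond}x'$, then $x'$ fits some $a$-successor of $s$.
\item The state $x$ fits every $e$-successor of $s$.
\item If $s=\langle h\rangle$, then $x$ does not fit $\langle h'\rangle$ for $h'\ne h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(x,y)\approx s$. We use Lemma~\ref{lem:steps} throughout.

(1) The set $(a,\Diamond)(x,y)$ is nonempty, so there is $y'\in(a,\Diamond)(y)$. Then $(x',y')$ lies in $(a,\Diamond)(x,y)$ and is bisimilar to an $a$-successor of $s$.

(2) Let $t$ be an $e$-successor of $s$, and choose $(x',y')\in(e,\Diamond)(x,y)$ with $(x',y')\approx t$. Since $e\notin A_1$, we have $x\Rightarrow_\Diamond x'$, and $(x,y')$ lies in $(e,\Diamond)(x,y)$ as well. So $(x,y')\approx t'$ for some state $t'$. As $(x,y')\Rightarrow_\Diamond(x',y')$ and $S$ has no internal steps, $(x',y')\approx t'$. Hence $(x,y')\approx t$.

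(3) We have $(o_{h'},\Diamond)(x)\ne\emptyset$ iff $(o_{h'},\Diamond)(x,y)\ne\emptyset$ iff $h'=h$. So $x$ determines $h$.
\end{proof}

A \emph{coloring game} consists of two simple graphs $H_0,H_1$ on a vertex set $V$, vertices $\mathrm{in}_k,\mathrm{out}_k\in V$ for $1\le k\le N$, not necessarily distinct, and a vector $r^0\in[3]^N$. For $r,r'\in[3]^N$, write $r\to_b r'$ if $H_b$ has a proper coloring $c:V\to[3]$ with $c(\mathrm{in}_k)=r_k$ and $c(\mathrm{out}_k)=r'_k$ for all $k$. A set $Z\subseteq[3]^N$ is \emph{invariant} if for all $r\in Z$ and $b\in\{0,1\}$ there is $r'\in Z$ with $r\to_b r'$. The game is \emph{won} if $r^0$ lies in an invariant set.

\begin{lemma}\label{lem:game}
It is EXPTIME-hard to decide whether a coloring game is won.
\end{lemma}

\begin{proof}
Every language in EXPTIME is accepted by an alternating Turing machine in polynomial space~\cite{CKS}. We may assume that all computations halt and that each non-halting configuration has two successors, numbered $0$ and $1$. For a given input, encode the configurations by bit strings of one polynomial length. For $b\in\{0,1\}$, construct a circuit that accepts a pair $(u,u')$ of such strings iff $u$ is accepting and $u'=u$, or $u$ is existential and $u'$ is a successor of $u$, or $u$ is universal and $u'$ is its $b$-th successor. The machine accepts iff its initial configuration lies in a set in which every $u$ has, for each $b$, a partner $u'$ accepted by the $b$-th circuit.

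The standard reductions from circuits to 3-CNF and from 3-CNF to 3-coloring~\cite{GJS} turn a circuit, in polynomial time, into a graph with a distinguished triangle and one vertex per input bit. If the triangle is colored $1,2,3$, a coloring of the input vertices extends to a proper coloring iff it uses only the colors $1$ (true) and $2$ (false) and satisfies the circuit.

Apply this to both circuits, using the same triangle and input vertices and padding with isolated vertices. Let the first three pairs $\mathrm{in}_k=\mathrm{out}_k$ be the vertices of the triangle. Let the remaining $\mathrm{in}_k$ and $\mathrm{out}_k$ be the bits of $u$ and $u'$, respectively. Let $r^0$ be $(1,2,3)$ followed by the initial configuration. Moves preserve the first three entries, so the game is won iff the machine accepts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(1)]
Membership in EXPTIME is Theorem~\ref{thm:synth}. For hardness, we reduce from coloring games.

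\emph{Observers.} We use variables $\pi,\rho$ with values in $\Sym$, and variables $c_v$ ($v\in V$) and $d_k$ ($1\le k\le N$) with values in $[3]$. Enumerate all of them as $z_1,\dots,z_M$. For each $b\in\{0,1\}$, an \emph{observer} $j$ has a set $D_{j,b}$ of variables and a constraint on their values. There are three kinds of observers.
\begin{itemize}
\item For each edge $\{u,v\}$ of $H_b$, an \emph{edge observer} has $D_{j,b}=\{c_u,c_v\}$ with the constraint $c_u\ne c_v$. It has $D_{j,1-b}=\emptyset$ with the trivial constraint.
\item For each $k$, a \emph{converter} has, for both $b$, the variables $\rho,c_{\mathrm{out}_k},d_k$ and the constraint $d_k=\rho(c_{\mathrm{out}_k})$.
\item For each $k$, a \emph{register} has, for both $b$, the variables $\pi,c_{\mathrm{in}_k},d_k$ and the constraint $c_{\mathrm{in}_k}=\pi(d_k^{\mathrm{old}})$, where $d_k^{\mathrm{old}}$ is the previous value of $d_k$.
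\end{itemize}
The \emph{initial view} $f_j^0$ is the partial assignment $d_k\mapsto r^0_k$ for the $k$-th register, and the empty assignment for all other observers. A \emph{view} of $j$ is $f_j^0$ or an assignment to $D_{j,0}$ or to $D_{j,1}$. For a view $f$, write $f\to_{j,b}f'$ if $f'$ is an assignment to $D_{j,b}$ that satisfies the constraint of $j$ for $b$. For the $k$-th register, $d_k^{\mathrm{old}}$ is read as $f(d_k)$.

\emph{Specification.} The proper states of $S$ are $s_0$, $\act{stop}$, the states $\langle h\rangle$, and the triples $(j,f,t)$, where $f$ is a view of $j$ and $0\le t\le M$. Besides those of the states $\langle h\rangle$, the transitions are
\[
\begin{array}{ll}
s_0\xrightarrow{e}(j,f_j^0,0) & \text{for each observer } j,\\
(j,f,0)\xrightarrow{a_b}(j,f',0) & \text{if } f\to_{j,b}f',\\
(j,f,t)\xrightarrow{\act{next}}(j,f,t+1) & \text{if } t<M,\\
(j,f,t)\xrightarrow{\act{ask}}\langle f(z_t)\rangle & \text{if } t\ge1 \text{ and } z_t\in\mathrm{dom}\,f .
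\end{array}
\]
Views have at most three variables, so $S$ is computable in polynomial time.

\emph{If $S$ is decomposable, the game is won.} Let $C_1\parallel C_2\approx S$. Suppose that $x$ fits both $(j,f,0)$ and $(j',f',0)$, and that $z_t$ lies in both domains. By receptiveness, $x$ has a path labeled $\act{next}^t\,\act{ask}$. By Lemma~\ref{lem:fit}(1), its last state fits both $\langle f(z_t)\rangle$ and $\langle f'(z_t)\rangle$. So $f(z_t)=f'(z_t)$ by Lemma~\ref{lem:fit}(3). Thus views that are fitted by one state agree on their common variables.

Let $Y$ be the set of all $r\in[3]^N$ for which there are a state $x$ and views $f_j$ such that $x$ fits $(j,f_j,0)$ for every observer $j$, and the view of the $k$-th register maps $d_k$ to $r_k$ for every $k$. By Lemma~\ref{lem:fit}(2), the initial state of $C_1$ witnesses $r^0\in Y$.

Let $x$ and $(f_j)_j$ witness $r\in Y$, let $b\in\{0,1\}$, and choose $x\tr{a_b}{\Diamond}x'$. By Lemma~\ref{lem:fit}(1), for each $j$ the state $x'$ fits some $(j,f_j',0)$ with $f_j\to_{j,b}f_j'$. The views $f_j'$ agree, so they extend to a total assignment $(\pi,\rho,c,d)$, and $x'$ witnesses $d\in Y$. By the constraints, $c$ properly colors $H_b$, $c_{\mathrm{in}_k}=\pi(r_k)$ and $d_k=\rho(c_{\mathrm{out}_k})$. The coloring $\pi^{-1}c$ therefore shows $r\to_b\pi^{-1}\rho^{-1}d$, where permutations act entrywise. The relation $\to_b$ is preserved when one permutation is applied to both sides. Hence $\{\sigma r\mid\sigma\in\Sym,\ r\in Y\}$ is an invariant set containing $r^0$.

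\emph{If the game is won, $S$ is decomposable.} Let $Z$ be the union of all invariant sets. It is invariant, contains $r^0$, and is closed under $\Sym$. Let $G$ be the set of total assignments $g=(\pi,\rho,c,d)$ with $d\in Z$. For $g,g'\in G$, write $g\to_b g'$ if $g'$ satisfies the constraints of all observers for $b$, with $d_k^{\mathrm{old}}=g(d_k)$. We claim that, whenever a view $f$ of $j$ is a restriction of $g\in G$,
\begin{equation}\label{eq:views}
\{\,g'|_{D_{j,b}} \mid g\to_b g'\,\}=\{\,f'\mid f\to_{j,b}f'\,\}.
\end{equation}
The inclusion $\subseteq$ is immediate. The left side is nonempty: take the coloring and the successor vector provided by invariance of $Z$, with $\pi=\rho=\mathrm{id}$. The group $\Sym\times\Sym$ acts on $\{g'\mid g\to_b g'\}$ by
\[
(\sigma,\theta)\cdot(\pi,\rho,c,d)=(\sigma\pi,\ \theta\rho\sigma^{-1},\ \sigma c,\ \theta d),
\]
since this map preserves all three kinds of constraints and the condition $d\in Z$. The action is defined variable by variable, so it also acts on the right side of \eqref{eq:views} and commutes with restriction. It remains to see that it is transitive there. For an edge observer, the right side consists of the ordered pairs of distinct colors, or of the empty assignment alone. For a register, an element is determined by $(\pi,d_k)$, and $\sigma$ and $\theta$ adjust these values independently. For a converter, an element is determined by $(c_{\mathrm{out}_k},\rho)$; we choose $\sigma$ to adjust the first value and then $\theta$ to adjust the second. This proves \eqref{eq:views}.

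The component $C_1$ has the states $(g,t)$ with $g\in G$ and $0\le t\le M$, the states $\langle h\rangle$, and $\act{stop}$. It starts in some $(g^0,0)$ whose $d$-part is $r^0$. Its transitions are
\[
(g,0)\xrightarrow{a_b}(g',0)\ \text{ if } g\to_b g',\qquad
(g,t)\xrightarrow{\act{next}}(g,t+1)\ \text{ if } t<M,
\]
\[
(g,t)\xrightarrow{\act{ask}}\langle g(z_t)\rangle\ \text{ if } t\ge1,\qquad
\langle h\rangle\xrightarrow{o_h}\act{stop},
\]
together with self-loops for all inputs that are still missing. The component $C_2$ is the image of $S$ under the map that sends $(j,f,t)$ to $(j,\mathrm{dom}\,f,t)$, sends each $\langle h\rangle$ to $\act{stop}$, and fixes $s_0$ and $\act{stop}$, with the $o_h$-transitions removed. Relate
\begin{itemize}
\item the initial state of $C_1\parallel C_2$ to $s_0$,
\item $\big((g,t),(j,\mathrm{dom}\,f,t)\big)$ to $(j,f,t)$ whenever the view $f$ is a restriction of $g$, and
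\item $(\langle h\rangle,\act{stop})$ to $\langle h\rangle$, and $(\act{stop},\act{stop})$ to $\act{stop}$.
\end{itemize}
The $a_b$-transitions of related states match by \eqref{eq:views}, and all other transitions match by construction. So this relation is a modal bisimulation, and $C_1\parallel C_2\approx S$. Lemma~\ref{lem:game} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(2)]
Let $S$ have the $2k+5$ states $s_0$, $s_1$, $\langle1\rangle$, $\langle2\rangle$, $\act{stop}$, and $(b,t)$ for $b\in\{0,1\}$ and $1\le t\le k$. Besides those of $\langle1\rangle$ and $\langle2\rangle$, its transitions are, for $b,b'\in\{0,1\}$ and $t<k$,
\[
s_0\xrightarrow{a_b}s_0,\quad s_0\xrightarrow{e}s_1,\quad s_1\xrightarrow{a_b}(b,1),\quad
(b,t)\xrightarrow{a_{b'}}(b,t+1),\quad (b,k)\xrightarrow{\act{ask}}\langle b+1\rangle .
\]
This specification is decomposable. The second component sends bits, issues $e$ at some point, and then sends $k$ more bits followed by $\act{ask}$. The first component stores the last $k$ bits and answers $\act{ask}$ with $o_{b+1}$, where $b$ is the oldest of them.

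Now consider any decomposition. For $u\in\{0,1\}^k$, let $x_u$ be a state that $C_1$ reaches from its initial state by $a_{u_1}\cdots a_{u_k}$. By Lemma~\ref{lem:fit}(1) and (2), every state on this path fits $s_0$ and $s_1$. By Lemma~\ref{lem:fit}(1), $x_u$ therefore fits $(u_p,k-p+1)$ for each position $p$. If $x_u=x_{u'}$ with $u\ne u'$, this state fits both $(0,t)$ and $(1,t)$ for some $t$. A path labeled $a_0^{k-t}\,\act{ask}$ then leads to a state that fits both $\langle1\rangle$ and $\langle2\rangle$, contradicting Lemma~\ref{lem:fit}(3). So the $2^k$ states $x_u$ are distinct.
\end{proof}

\end{document}
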